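# The Exact Linear Network Coding Capacity Region of the Smart Repeater with Broadcast Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the smart repeater network, a source sends independent packet streams to two destinations with the help of one relay. The source and the relay transmit in turn over memoryless broadcast erasure channels, on a schedule determined by causal reception feedback. Han and Wang bounded the linear network coding (LNC) capacity region from both sides and found a small numerical gap. We determine this region exactly, for every erasure distribution and every finite field, and for both scalar and vector linear codes. It is described by a linear program with seven auxiliary variables. An explicit channel shows that the earlier outer bound is not tight and that the earlier schemes are not optimal. We also prove that the region is the Shannon capacity region for two classes of channels. One class consists of all channels in which some destination is never the sole receiver of a source packet. On every channel, linear codes achieve at least 4/5 of the Shannon capacity region.

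*Index Terms:* packet erasure networks, relaying, feedback, network coding, capacity region.

## I. Introduction

On a wireless downlink, a packet lost by its destination is often heard by someone else. With acknowledgments, a transmitter can use such receptions to serve two users with one coded packet. A relay adds further opportunities, but it can only combine what it has heard. The smart repeater of Han and Wang [1] is a four-node model of this situation, with a source $s$, a relay $r$ and destinations $d_1,d_2$.

For a single multicast session, linear codes achieve the capacity of wireless erasure networks [2]. For two unicast sessions without a relay, the feedback capacity was found in [3]. Extensions treat more receivers [4], [5], parallel channels [6], and a butterfly network with separate sources [7]. Geng et al. [8] obtained outer bounds for relay networks by combining cuts with physically degraded channels.

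The closest work is [1], whose bounds are, to our knowledge, the best available for the smart repeater. Its LNC outer bound is a linear program over 154 source coding types and 18 relay coding types. Its inner bounds come from a network of packet queues. The bounds are close in experiments, but they do not coincide.

**Contributions:** We determine the LNC capacity region of the model in [1] for all channel parameters (Theorem 1). The converse rests on a new inequality for the part of the relay's knowledge in which the two sessions cannot be separated. The matching code draws random vectors from fifteen subspaces. We then show that all but one family of our conditions also bind nonlinear codes whose schedule depends only on the feedback. This gives the Shannon capacity region for two classes of channels (Theorem 2). We do not settle whether nonlinear codes can do better on the remaining channels.

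Several tools are borrowed. Conditions (2)–(5) below follow from degraded-channel and cut arguments of the kind used in [3]–[5], [8]. Choosing coding vectors from sums and intersections of knowledge spaces comes from [6], [7]. Premixing two fresh packets appears in [6], [9], and random linear coding in [10]. Treating an intersection of subspaces as common information is a standard source of rank inequalities [11].

## II. Problem Definition and Useful Notation

### A. The Smart Repeater Network

A packet is an element of $\mathbb F_q^\ell$. Over $n$ slots, the source must deliver a message $W_i$ of $nR_i$ packets to $d_i$, for $i=1,2$. The messages are independent and uniform. We ignore integer rounding.

In each slot exactly one of $s,r$ transmits. A source packet reaches a random subset of $\{d_1,d_2,r\}$, and a relay packet reaches a random subset of $\{d_1,d_2\}$. The state $Z(t)$ specifying these subsets is i.i.d. over time and independent of the messages. Receptions within a slot may be arbitrarily correlated. All nodes learn $Z(t)$ after slot $t$. As in [1], the transmitter $\sigma(t)\in\{s,r\}$ is a function of $Z^{t-1}$.

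In a general code, the packet $X(t)$ is a function of $Z^{t-1}$ and of what the transmitter holds. The *Shannon capacity region* $\mathcal C$ consists of the limiting rate pairs of code sequences with vanishing error probability.

In a linear code, each of the $\ell$ symbols of $X(t)$ is a linear form in the message symbols, with coefficients determined by $Z^{t-1}$. Let $\Omega=\Omega_1\oplus\Omega_2$ be the space of linear forms, where $\Omega_i$ contains those involving only $W_i$. Let $S_1,S_2,S_r$ be the spans of the forms received so far by $d_1,d_2,r$. The relay must send forms in $S_r$, and $d_i$ decodes when $\Omega_i\subseteq S_i$. The resulting region is the *LNC capacity region* $\mathcal C_{\rm lin}$. The definition in [1] is the case $\ell=1$.

### B. Notation

Throughout, $(i,j)$ ranges over $(1,2)$ and $(2,1)$. In subscripts we write $1,2$ for $d_1,d_2$.

- $\alpha_A$ is the probability that at least one node of $A$ receives a source packet, and $\alpha=\alpha_{12r}$.
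- $\beta_A$ is the same probability for a relay packet.
- $p_h$ is the probability that $h$ is the *only* receiver of a source packet.
- $\gamma_i$ is the probability that a source packet reaches $d_j$, or reaches both $d_i$ and $r$.

These satisfy
$$\alpha=\alpha_{12}+p_r=\alpha_{ir}+p_j,\qquad \gamma_i=\alpha_{12}-p_i=\alpha_{jr}-p_r. \tag{1}$$
We assume $\alpha>0$, since otherwise only zero rates are achievable, and put $\nu_i=R_i/\alpha$.

For subspaces, let $\operatorname{rk}(A|B)=\dim(A+B)-\dim B$. Define
$$U_i=S_i+\Omega_i,\qquad K_i=S_r\cap U_i,\qquad I=U_1\cap U_2,\qquad J=S_r\cap I.$$
A form in $U_i$ causes no new interference at $d_i$, and $K_i$ consists of the forms of this kind that the relay can send. A superscript $+$ denotes the value after the current slot.

## III. The LNC Capacity Region

**Theorem 1.** For every channel with $\alpha>0$, every finite field and every $\ell\ge1$, a nonnegative pair $(R_1,R_2)$ belongs to $\mathcal C_{\rm lin}$ if and only if there are nonnegative $t_s,t_r,x_1,x_2,y_1,y_2,w$ satisfying the following conditions for both choices of $(i,j)$.

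- Group 1, *time sharing*:
$$t_s+t_r\le1,\qquad \nu_i+x_i\le t_s,\qquad y_i\le t_r. \tag{2}$$

- Group 2, *cuts*:
$$p_r\nu_i\le\alpha_{12}x_i+\beta_{12}y_i, \tag{3}$$
$$R_i\le\alpha_{ir}(t_s-\nu_j), \tag{4}$$
$$R_i\le\alpha_i(t_s-\nu_j-x_j)+\beta_i(t_r-y_j). \tag{5}$$

- Group 3, *interference-free relaying*:
$$R_i\le\Gamma_i+p_1p_2w,\quad\text{where }\ \Gamma_i=\alpha_{ir}(t_s-\nu_j)+\gamma_ix_i+\beta_{12}y_i-p_r\nu_i, \tag{6}$$
$$p_jw\le x_i. \tag{7}$$

- Group 4, *supply of mixtures*:
$$(\alpha_{12}p_j+\alpha_{ir}p_i)\,w\le p_r\nu_i. \tag{8}$$

The variables have the following meaning. The source and the relay use fractions $t_s$ and $t_r$ of the time. Session $i$ interferes with $d_j$ during source time $\nu_i+x_i$ and relay time $y_i$. Of this, $\nu_i$ is needed just to get $W_i$ out of the source.

Adding (3) and (4) gives
$$R_i\le\Gamma_i+p_ix_i. \tag{9}$$
Condition (6) says that the term $p_ix_i$ is not fully available. To see why, suppose the source sends $g+z$ with $g\in K_i$ and $z\in I$, and only $d_i$ hears it. The relay can resolve the sum by sending $g$, but doing so may interfere with $d_j$. Part of this loss is recovered if the relay holds mixtures of the two sessions. The recovered amount is $p_1p_2w$, and (8) limits the supply of such mixtures.

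We will also use a consequence of (2) and (4):
$$\nu_1+\nu_2\le t_s. \tag{10}$$
Section IV proves necessity in Theorem 1, and Section V proves sufficiency.

## IV. LNC Capacity Outer Bound

### A. Inequalities Valid for All Codes

Fix a sequence of codes with rates tending to $(R_1,R_2)$ and vanishing error probability. Measure entropy in packets. Pass to a subsequence along which the finitely many bounded averages used below converge, and use the same symbols for their limits. Write $\bar H(\cdot)=\lim n^{-1}H(\cdot|Z^n)$.

We regard the relay as receiving its own transmissions, which gives it no information. Let $Y_h$ be the sequence of packets received by $h$. Let $E_i$ be the sequence received by both $d_i$ and $r$, and put $V_i=(W_i,Y_i)$.

More generally, let $Y$ record the packets whose set of receivers lies in a fixed family. Let $\alpha_Y$ and $\beta_Y$ be the probabilities that it records a source packet and a relay packet. For $M\in\{\emptyset,W_1,W_2\}$ and $\sigma\in\{s,r\}$, define
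$$h_\sigma(Y|M)=\frac1n\sum_{t=1}^n\Pr(\sigma(t)=\sigma)\,H\big(X(t)\,\big|\,Y^{t-1},M,Z^{t-1},\sigma(t)=\sigma\big).$$
Each state is independent of the messages and of the earlier states, so the chain rule gives
$$\bar H(Y|M)=\alpha_Yh_s(Y|M)+\beta_Yh_r(Y|M). \tag{11}$$

Let $t_\sigma$ be the expected fraction of slots used by $\sigma$. Then $0\le h_\sigma\le t_\sigma$, and enlarging $Y$ or $M$ cannot increase $h_\sigma$. Also, $h_r(Y|M)=0$ whenever $Y$ includes $Y_r$.

Fano's inequality gives $\bar H(Y_1Y_2Y_r|W_j)=R_i$, so $h_s(Y_1Y_2Y_r|W_j)=\nu_i$. Define $x_i,y_i,\varepsilon_i$ by
$$h_s(Y_j|W_j)=\nu_i+x_i,\qquad h_r(Y_j|W_j)=y_i,\qquad h_s(Y_jY_r|W_j)=\nu_i+\varepsilon_i.$$
Monotonicity gives $0\le\varepsilon_i\le x_i$ and (2). By (11),
$$\bar H(V_j,Y_r)=R_j+\alpha_{jr}(\nu_i+\varepsilon_i). \tag{12}$$

**Lemma 1.** These variables satisfy (3)–(5), and
$$\Theta_i:=\bar H(V_i)+\bar H(Y_r)+\bar H(V_j|E_i)\le R_j+\Gamma_i+\alpha_{ir}\nu_j+\alpha_{jr}\nu_i. \tag{13}$$

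*Proof.* By Fano's inequality and (11),
$$\begin{aligned}
R_i&=\bar H(Y_1Y_2|W_j)\le\alpha_{12}(\nu_i+x_i)+\beta_{12}y_i,\\
R_i&=\bar H(Y_iY_r)-\bar H(Y_iY_r|W_i)\le\alpha_{ir}(t_s-\nu_j),\\
R_i&=\bar H(Y_i)-\bar H(Y_i|W_i)\le\alpha_i(t_s-\nu_j-x_j)+\beta_i(t_r-y_j).
\end{aligned}$$
Since $R_i=(\alpha_{12}+p_r)\nu_i$, these are (3)–(5).

The sequence $E_i$ is part of both $Y_i$ and $Y_r$. Its recording probabilities are $\alpha_i+\alpha_r-\alpha_{ir}$ and $\beta_i$. Hence (11) gives
$$\bar H(Y_i)+\bar H(Y_r)-\bar H(E_i)\le\alpha_{ir}h_s(E_i|\emptyset)\le\alpha_{ir}t_s.$$
The recording probabilities of $(Y_j,E_i)$ are $\gamma_i$ and $\beta_{12}$, so
$$\bar H(V_j,E_i)\le R_j+\gamma_i(\nu_i+x_i)+\beta_{12}y_i.$$
Add the two bounds, and use $\bar H(V_i)=\bar H(Y_i)$ and (1). ∎

### B. The Mixtures Held by the Relay

Now let the codes be linear. Given $Z^n$, entropies are dimensions divided by $\ell$. Put $A_i=U_j+K_i$. The modular law gives $S_r\cap A_i=K_1+K_2$, so for both values of $i$,
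$$\lambda:=\dim\frac{S_r}{K_1+K_2}=\dim(U_j+S_r)-\dim A_i. \tag{14}$$
The number $\lambda$ counts the relay's inseparable mixtures. We also track $\kappa_i=\operatorname{rk}(S_i|A_i)$. Initially $\lambda=\kappa_i=0$.

In a source slot, let $C$ be the span of the transmitted forms, and set
$$B_i=U_j+\big(S_r\cap(U_i+C)\big),\qquad f_i=\operatorname{rk}(C|U_j+S_r),\qquad g_i=\operatorname{rk}(C|B_i).$$
These are determined before the slot. Since $U_j\subseteq A_i\subseteq B_i\subseteq U_j+S_r$,
$$f_i\le g_i\le\operatorname{rk}(C|U_j). \tag{15}$$

**Lemma 2.** In a relay slot, neither $\lambda$ nor $\kappa_i$ increases. In a source slot, $\kappa_i$ increases by at most $g_i$ if $d_i$ is the only receiver, and otherwise does not increase. Moreover, in a source slot,
$$\lambda^+-\lambda\le\begin{cases}
f_i-g_i&\text{if only }d_j\text{ receives},\\
f_1+f_2-\max(g_1,g_2)&\text{if only }r\text{ receives},\\
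f_1+f_2-g_1-g_2&\text{if at least two nodes receive}.
\end{cases}$$

The proof is in Appendix A.

*Proof of necessity in Theorem 1.* Let $\bar\lambda,\bar\kappa_i$ be the limits of the expected final values divided by $n\ell$, and put
$$\pi=\bar\lambda-\alpha_{2r}\varepsilon_1-\alpha_{1r}\varepsilon_2.$$
We derive three inequalities involving $\pi$.

First, the forms recorded in $E_i$ lie in $K_i$. For each state sequence, the sum of dimensions corresponding to $\Theta_i$ is therefore at least
$$\dim U_i+\dim S_r+\operatorname{rk}(U_j|K_i)=\dim(U_i+S_r)+\dim(U_j+S_r)-\lambda.$$
Together with (12) and (13), this gives
$$R_i\le\Gamma_i+\pi. \tag{16}$$

Second, sum over the source slots, take expectations and divide by $n\ell$. The sum of $f_i$ becomes $\nu_i+\varepsilon_i$. Write the sum of $g_i$ as $\nu_i+u_i$. By (15), $0\le u_i\le x_i$. Lemma 2 bounds the conditional expected change of $\lambda$ in a source slot by
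$$\alpha_{2r}(f_1-g_1)+\alpha_{1r}(f_2-g_2)+p_r\min(g_1,g_2).$$
Bound the minimum by $g_i$, sum, and use (1). This yields
$$\pi+\gamma_iu_i+\alpha_{ir}u_j\le p_r\nu_i. \tag{17}$$

Third, $S_i+A_i=\Omega$ whenever $d_i$ decodes. Thus (12) and (14) give
$$\bar\kappa_i=R_i-\alpha_{jr}(\nu_i+\varepsilon_i)+\bar\lambda\ge p_i\nu_i+\pi.$$
Lemma 2 gives $\bar\kappa_i\le p_i(\nu_i+u_i)$. Hence
$$\pi\le p_iu_i. \tag{18}$$

If $\pi\le0$, then $w=0$ satisfies (6)–(8). If $\pi>0$, then (18) forces $p_1p_2>0$, and we take $w=\pi/(p_1p_2)$. Now (16) is (6). By (18), $p_jw\le u_i\le x_i$, which is (7). Substituting $u_i\ge p_jw$ and $u_j\ge p_iw$ in (17) gives (8). ∎

**Remark 1.** Suppose every source transmission lies in $U_1+S_r$ or in $U_2+S_r$. Then $\min(f_1,f_2)=0$ in every source slot, and Lemma 2 with (15) keeps $\lambda$ at zero. Such codes satisfy (2)–(8) with $w=0$.

## V. LNC Capacity Inner Bound

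Fix a solution of (2)–(8). It suffices to treat $\ell=1$, because $\ell$ copies of a scalar code can run in parallel. By increasing $t_s$ we may assume $t_s+t_r=1$. If $p_1p_2=0$ we may assume $w=0$.

### A. The Coding Operations

Put $u_i=p_jw$. If $w=0$, put $m=0$. Otherwise (8) implies $p_r>0$, and we put
$$m=\frac{\alpha_{12}(u_1+u_2)-p_1p_2w}{p_r}.$$
By (1), (7) and (8),
$$p_rm=\alpha_{12}u_i+\gamma_ju_j,\qquad u_i\le x_i,\qquad m+u_j\le\nu_i. \tag{19}$$

In every slot the code selects an operation at random, independently of the past. It then sends a uniformly random vector $c$ from that operation's current subspace.

- *Mixing operations of the source.* Operation $\mathsf M_0$ uses $\Omega$ and has probability $m$. For $i=1,2$, operation $\mathsf M_i$ uses $U_i+S_r$ and has probability $u_j$.

- *Ordinary operations of the source.* Each session has a label $k_i\in\{0,\mathsf P,\mathsf N\}$, and the pair $(\mathsf N,\mathsf N)$ is excluded. The subspace is $G_1(k_1)+G_2(k_2)$, where
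$$G_i(0)=I,\qquad G_i(\mathsf P)=I+K_i,\qquad G_i(\mathsf N)=U_i.$$
The ordinary operations with $k_i=0,\mathsf P,\mathsf N$ have total probabilities
$$t_s-\nu_i-x_i,\qquad x_i-u_i,\qquad \nu_i-m-u_j,$$
respectively.

- *Relay operations.* Each session has a label $k_i\in\{0,\mathsf P\}$. The subspace is $J+\sum_{i:k_i=\mathsf P}K_i\subseteq S_r$. The relay operations with $k_i=0,\mathsf P$ have total probabilities $t_r-y_i$ and $y_i$.

Such a distribution exists. All the listed numbers are nonnegative by (2) and (19). For either session, the ordinary probabilities sum to $t_s-m-u_1-u_2$. By (10), the two probabilities of label $\mathsf N$ sum to at most this number, so the two $\mathsf N$ events can be made disjoint.

### B. Six Deficits and the Correctness Proof

We follow session 1, as session 2 is symmetric. For each space $Q_k$ in the table, the *deficit* $D_k=\operatorname{rk}(\Omega_1|Q_k)$ is the number of equations that a holder of $Q_k$ still needs. Each deficit is compared with a quantity $D_k^-$ taken from earlier rows.

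| $k$ | $Q_k$ | $D_k^-$ |
|---|---|---|
| 1 | $S_1+U_2+S_r$ | $0$ |
| 2 | $S_1+U_2+K_1$ | $D_1$ |
| 3 | $S_1+U_2$ | $D_2$ |
| 4 | $S_1+S_r$ | $D_2$ |
| 5 | $S_1+K_2$ | $\max(D_3,D_4)$ |
| 6 | $S_1$ | $D_5$ |

Every deficit starts at $nR_1$ and never increases. It drops by at most 4 per slot, since each $K_i$ gains at most two dimensions. Destination $d_1$ decodes when $D_6=0$.

**Lemma 3.** If $D_k-D_k^-\ge L\ge1$ at the start of a slot, then the expected decrease of $D_k$ in that slot, given the past, is at least $R_1-4q^{1-L}$.

The proof is in Appendix B.

*Proof of sufficiency in Theorem 1.* Run the code for $n$ slots and take $L=\lceil\sqrt n\rceil$. Apply the Azuma–Hoeffding inequality, with a union bound over all time intervals and all twelve deficits. With probability $1-o(1)$, the decrease of each deficit over each interval is within $n^{2/3}$ of the sum of its conditional expected decreases.

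On this event we show by induction on $k$ that
$$D_k(t)\le(n-t)R_1+O(n^{2/3})\qquad\text{uniformly for }0\le t\le n. \tag{20}$$
By the induction hypothesis, or trivially for $k=1$, the bound holds for $D_k^-$. Fix $t$. Let $t_0\le t$ be the last time at which $D_k<D_k^-+L$, and let $t_0=0$ if there is none. In either case (20) holds at $t_0$. Lemma 3 applies to the slots $t_0+2,\dots,t$. Hence $D_k(t)\le D_k(t_0)-(t-t_0)R_1+O(n^{2/3})$, which proves (20).

After $n$ slots, each destination therefore lacks only $O(n^{2/3})$ equations. If $R_i>0$, then (4) and (5) imply that either $\alpha_i>0$ or $\alpha_r\beta_i>0$. The missing equations can thus be delivered by retransmission, directly or through the relay. With probability $1-o(1)$ this takes at most $n^{3/4}$ further slots.

Finally, all random choices can be generated from a seed independent of the channel. Some value of the seed has error probability at most the average. Fixing that value gives deterministic linear codes with rates tending to $(R_1,R_2)$. ∎

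## VI. Bounds for Nonlinear Codes

**Theorem 2.** The following hold in the model of Section II, in which the schedule depends only on past channel states.

(a) Every pair in $\mathcal C$ satisfies (2)–(7) for some nonnegative values of the seven variables.

(b) $\mathcal C=\mathcal C_{\rm lin}$ if $p_1p_2=0$, or if $\alpha_k\beta_{12}\ge\beta_k\alpha_{12}$ for both $k=1,2$.

(c) On every channel, $\mathcal C\subseteq(1+\eta)\,\mathcal C_{\rm lin}$, where, with $0/0=0$,
$$\eta=\max_i\frac{p_ip_r}{\alpha\,\alpha_{ir}}\le\frac14.$$

*Proof.* (a) Use the variables of Section IV-A. Given $Z^n$, the pair $(E_1,E_2)$ is a function of $(V_j,E_i)$ and also of $Y_r$, while $E_i$ is a function of $V_i$. Submodularity gives
$$\begin{aligned}
\bar H(V_j,E_i)+\bar H(Y_r)&\ge\bar H(V_j,Y_r)+\bar H(E_1,E_2),\\
\bar H(V_i)+\bar H(E_1,E_2)&\ge\bar H(V_i,E_j)+\bar H(E_i).
\end{aligned}$$
Adding them, $\Theta_i\ge\bar H(V_i,E_j)+\bar H(V_j,Y_r)$.

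The packets of $Y_j$ missing from $(V_i,E_j)$ are the source packets received by $d_j$ alone. Apply the chain rule to them, keeping only $W_i,Y_i^{t-1},Z^t$ in the conditioning at time $t$. Their normalized entropy given $V_i$ is at most $p_j(\nu_j+x_j)$. Since $\bar H(V_i,Y_j)=R_1+R_2$,
$$\bar H(V_i,E_j)\ge R_i+\alpha_{ir}\nu_j-p_jx_j.$$
With (12) and (13), this gives $R_i\le\Gamma_i+p_jx_j$. Combining it with (9),
$$R_i\le\Gamma_i+\min(p_1x_1,p_2x_2).$$
Take $w=\min(x_1/p_2,\,x_2/p_1)$ if $p_1p_2>0$, and $w=0$ otherwise.

(b) If $p_1p_2=0$, the choice $w=0$ in (a) also satisfies (8).

Otherwise $\alpha_{12}>0$, and we start from a solution of (2)–(5). If $\beta_{12}=0$, set $y_i=t_r$. If $\beta_{12}>0$, decrease $x_i$ by $\delta/\alpha_{12}$ and increase $y_i$ by $\delta/\beta_{12}$, raising $\delta$ until $x_i=0$ or $y_i=t_r$. This preserves (2)–(4), and by the hypothesis it preserves (5).

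If $x_i=0$, then (9) gives $R_i\le\Gamma_i$. If $y_i=t_r$, then (5), (10) and $\alpha_{ir}-\alpha_i\ge p_r$ give
$$R_i\le\alpha_i(t_s-\nu_j)+\beta_{12}y_i\le\Gamma_i.$$
So (2)–(8) hold with $w=0$.

(c) In a solution of (2)–(5), scale down $(x_i,y_i)$ until (3) is an equality. Then $\alpha_{12}x_i\le p_r\nu_i\le p_r(1-x_i)$, so $x_i\le p_r/\alpha$. Increasing $t_s$ by $\eta$ raises $\Gamma_i$ by at least $p_ix_i$. By (9), conditions (2)–(8) now hold with $w=0$ and total time at most $1+\eta$. Divide all rates and variables by $1+\eta$. The bound $\eta\le1/4$ follows from $\alpha\ge\alpha_{ir}\ge p_i+p_r$. ∎

## VII. Numerical Evaluation

Let a source packet reach $d_1,d_2,r$ independently with probabilities $1/3,1/3,1/2$, and let the relay's links be lossless. Then
$$\alpha=\tfrac79,\quad\alpha_{12}=\tfrac59,\quad\alpha_{ir}=\tfrac23,\quad p_i=\tfrac19,\quad p_r=\tfrac29,\quad\gamma_i=\tfrac49.$$

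*The exact value.* By symmetry and convexity, the sum rate is maximized with $R_1=R_2$, $x_i=x$ and $y_i=y$. Rescale so that $\nu_i=1$, and minimize $T=t_s+t_r$. The sum rate is then $14/(9T)$.

By (4), $t_s=13/6+\delta$ with $\delta\ge0$. Conditions (5), (6) and (8) become
$$T\ge\tfrac{23}9+\tfrac23\delta+\tfrac13x+y,\qquad \tfrac23\delta+\tfrac49x+y\ge\tfrac29-\tfrac w{81},\qquad w\le\tfrac{18}{11}.$$
Using $3/4$ of the second inequality in the first gives
$$T\ge\tfrac{49}{18}-\tfrac w{108}\ge\tfrac{268}{99}. \tag{21}$$
Equality holds at the feasible point $t_s=13/6$, $t_r=107/198$, $x=5/11$, $y=0$, $w=18/11$. The LNC sum capacity is therefore $77/134$.

*The schemes of [1].* Every source operation in [1, Appendices B and C] sends a vector in $U_1+S_r$ or in $U_2+S_r$. By Remark 1 and (21), these schemes need $T\ge49/18$. Their sum rate is at most $4/7$.

*The outer bound of [1].* Use the type names of [1, Appendix A]. Give the source types 00000, 00330, 33330, 37370 the weights $1,\frac25,\frac35,\frac16$. Give the relay types 33F71, 37F71 the weights $\frac49,\frac7{90}$. For $R_1=R_2=7/9$, the rank variables of [1, Proposition 1] equal $56/45$ for indices 1–4, $13/9$ for indices 8–11, and $14/9$ for the rest. Its decodability conditions thus hold, with total time $121/45$. That bound therefore admits the sum rate $70/121$.

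| Quantity | Sum rate |
|---|---|
| Schemes of [1] | at most $4/7\approx0.5714$ |
| LNC capacity | $77/134\approx0.5746$ |
| Outer bound of [1] | at least $70/121\approx0.5785$ |

## VIII. Conclusion

The LNC capacity region of the smart repeater is given by (2)–(8). It does not depend on the field or on the packet length. Reaching it required both a stronger converse and new mixing operations. Conditions (2)–(7) hold for arbitrary codes in the model, so the remaining question about Shannon capacity is whether nonlinear codes can overcome the supply condition (8).

## Appendix A: Proof of Lemma 2

*The quantity $\kappa_i$.* The space $A_i$ only grows, so $\kappa_i$ can increase only when $d_i$ receives. The increase is then at most $\operatorname{rk}(C|A_i^+)$. If $d_j$ also receives, then $C\subseteq U_j^+$. If the relay receives or transmits, then $C\subseteq K_i^+$. In either case there is no increase. If $d_i$ alone receives a source packet, then $A_i^+=B_i$, and the increase is at most $g_i$.

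*Relay slots.* The space $S_r$ is fixed and $K_1+K_2$ can only grow, so $\lambda$ does not increase.

For source slots we use (14). Its first term, $\dim(U_j+S_r)$, grows by $f_i$ when $d_j$ or $r$ receives, and is otherwise unchanged.

*Only $d_j$ receives.* Here $A_i^+=A_i+C$, and $\operatorname{rk}(C|A_i)\ge g_i$. This proves the first case.

Exchanging $i$ and $j$ shows that $\lambda$ drops by at least $g_j-f_j$ when only $d_i$ receives. By (14), that drop equals $\dim B_i-\dim A_i$. Hence
$$\dim B_i-\dim A_i\ge g_j-f_j. \tag{22}$$

*At least two nodes receive.* We claim that $A_i^+\supseteq B_i+C$. If $d_i$ is a receiver, then $B_i\subseteq A_i^+$, and the second receiver puts $C$ into $U_j^+$ or $K_i^+$. Otherwise the receivers are $d_j$ and $r$, so $C\subseteq U_j^+$. Any $\rho\in S_r\cap(U_i+C)$ can be written as $u+c$ with $u\in U_i$ and $c\in C$. Then $u=\rho-c\in K_i^+$, so $\rho\in A_i^+$. This proves the claim. By (22), $\dim A_i$ grows by at least $g_i+g_j-f_j$, which proves the third case.

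*Only $r$ receives.* The space $C_0=C\cap(U_i+S_r)$ has codimension $f_j$ in $C$. Write $c\in C_0$ as $u+\rho$ with $u\in U_i$ and $\rho\in S_r$. Then $u\in K_i^+$ and $\rho\in B_i$. Thus $C_0\subseteq A_i^++B_i$, and
$$\dim A_i^+-\dim A_i\ge\operatorname{rk}(A_i^+|B_i)\ge\operatorname{rk}(C_0|B_i)\ge g_i-f_j.$$
So $\lambda^+-\lambda\le f_1+f_2-g_i$ for both values of $i$, which proves the second case. ∎

## Appendix B: Proof of Lemma 3

Since $S_1\subseteq Q_k$, we have $D_k=\dim U_1-\dim(U_1\cap Q_k)$. By the modular law, the spaces $U_1\cap Q_k$ for $k=2,\dots,6$ are
$$S_1+I+K_1,\qquad S_1+I,\qquad S_1+K_1,\qquad S_1+J,\qquad S_1.$$
Also $U_1+Q_2=\Omega$ and $Q_1=Q_2+S_r$. It follows that
$$\begin{aligned}
\operatorname{rk}(S_r|Q_2)&=D_2-D_1,&\operatorname{rk}(K_1|Q_3)&=D_3-D_2,&\operatorname{rk}(I|Q_4)&=D_4-D_2,\\
\operatorname{rk}(I|Q_5)&=D_5-D_3,&\operatorname{rk}(K_1|Q_5)&=D_5-D_4,&\operatorname{rk}(J|Q_6)&=D_6-D_5.
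\end{aligned}$$
Under the hypothesis for index $k$, each listed rank modulo $Q_k$ is at least $L$. So is $\operatorname{rk}(U_1|Q_k)=D_k$.

We use three elementary facts.

1. If $Q_k^+$ contains $d$ vectors of $U_1+Q_k$ that are linearly independent modulo $Q_k$, then $D_k$ drops by at least $d$.
2. A uniform vector of a sum of subspaces can be generated as a sum of independent uniform vectors of the summands.
3. Draw one or two vectors independently and uniformly from spaces of rank at least $L$ modulo $Q_k$. They are linearly independent modulo $Q_k$, except with probability at most $2q^{1-L}$.

We count at most two units per slot, so ignoring the exception in fact 3 costs at most $4q^{1-L}$. Below, the *gain* of an operation is the resulting lower bound on the expected decrease. Operations that are not mentioned have gain at least zero.

**Case $k=1$.** The subspaces of $\mathsf M_0$, $\mathsf M_1$ and the ordinary operations with $k_1=\mathsf N$ contain $U_1$. Their total probability is $\nu_1$. Any reception puts $c$ into $Q_1^+$, so the total gain is $\alpha\nu_1=R_1$.

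**Case $k=2$.**

- For an ordinary operation with $k_1=\mathsf N$, write $c=v+v_2$ with $v$ uniform in $U_1$ and $v_2\in K_2\subseteq Q_2$. Reception by a destination puts $v$ into $Q_2^+$, and reception by $r$ puts $v$ into $K_1^+$. The gain is $\alpha$.
- The subspaces of $\mathsf M_0$ and $\mathsf M_2$ contain $S_r$. Reception by a destination puts $c$ into $Q_2^+$. The gain is $\alpha_{12}$.
- For $\mathsf M_1$, write $c=v+\rho$ with $v$ uniform in $U_1$ and $\rho$ uniform in $S_r$. Reception by $d_2$ supplies $c$. Reception by $r$ supplies $v\in K_1^+$. Reception by $d_1$ supplies both $c$ and $\rho\in K_1^+$. Any reception thus gives one unit, and a second unit is gained when $d_1$ receives or both $d_2$ and $r$ do. The gain is $\alpha+\gamma_2$.

By (19), the total is
$$\alpha(\nu_1-m-u_2)+\alpha_{12}(m+u_1)+(\alpha+\gamma_2)u_2=R_1.$$

**Case $k=3$.** The subspaces of all mixing operations, and of all operations with $k_1\ne0$, contain $K_1$. Reception by either destination puts $c$ into $Q_3^+$. The total gain is $\alpha_{12}(\nu_1+x_1)+\beta_{12}y_1$, which is at least $R_1$ by (3).

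**Case $k=4$.** The subspaces of $\mathsf M_1$ and of the ordinary operations with $k_2\ne\mathsf N$ lie between $I$ and $U_1+S_r$. Their total probability is $t_s-\nu_2$. Reception by $d_1$ or $r$ puts $c$ into $Q_4^+$. The total gain is $\alpha_{1r}(t_s-\nu_2)$, which is at least $R_1$ by (4).

**Case $k=5$.** For an ordinary operation with $k_2\ne\mathsf N$, write $c=v+v_2$ with $v$ uniform in $G_1(k_1)$ and $v_2\in K_2\subseteq Q_5$.

- If $k_1=0$, then $v\in I$ enters $Q_5^+$ when $d_1$ or $r$ receives. The gain is $\alpha_{1r}$.
- If $k_1=\mathsf N$, then $v$ enters $Q_5^+$ when $d_1$ receives or both $d_2$ and $r$ do. The gain is $\gamma_2=\alpha_{1r}-p_r$.
- If $k_1=\mathsf P$, write $v=z+g$ with $z$ uniform in $I$ and $g$ uniform in $K_1$. Reception by $d_1$ supplies $z+g$. Reception by $d_2$ supplies $g\in K_2^+$, and reception by $r$ supplies $z\in K_2^+$. Any two of these vectors are independent modulo $Q_5$. The gain is $2\alpha-p_1-p_2-p_r=\alpha_{1r}+\gamma_1$.

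Two further kinds of operation contribute. In both, $c=g+v_2$ with $g$ uniform in $K_1$.

- In the ordinary operation $(\mathsf P,\mathsf N)$ we have $v_2\in U_2$. If $d_2$ receives, then $g\in K_2^+$. If both $d_1$ and $r$ receive, then $c\in S_1^+$ and $v_2\in K_2^+$, so again $g\in Q_5^+$. The gain is $\gamma_1$.
- In a relay operation with $k_1=\mathsf P$ we have $v_2\in K_2$. Reception by either destination puts $g$ into $Q_5^+$. The gain is $\beta_{12}$.

The total gain is
$$\alpha_{1r}(t_s-\nu_2-u_2)-p_r(\nu_1-m-u_2)+\gamma_1(x_1-u_1)+\beta_{12}y_1=\Gamma_1+p_rm-\gamma_2u_2-\gamma_1u_1.$$
By (19), this equals $\Gamma_1+p_1u_1=\Gamma_1+p_1p_2w$, which is at least $R_1$ by (6).

**Case $k=6$.** The subspaces of the ordinary and relay operations with $k_2=0$ lie between $J$ and $U_1$. Reception by $d_1$ puts $c$ into $Q_6^+$. The total gain is $\alpha_1(t_s-\nu_2-x_2)+\beta_1(t_r-y_2)$, which is at least $R_1$ by (5). ∎
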